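# Forgetful Updating Need Not Ignore Small Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker learns about a binary state with a stochastic automaton of $K$ memory states and acts at a geometrically distributed time. Hu (2020) gives a sufficient condition under which she ignores small signals, and suggests that this behaviour is almost universal. I show that it is not generic. For every termination probability in $(0,1)$ and every odd $K\geq 7$, I construct an open set of full-support, five-signal environments around one in which a given signal is uninformative. Whenever that signal is bad news, however slightly, every optimal automaton reacts to it with probability one in exactly $(K-5)/2$ memory states, and the cost of ignoring it is linear in its strength. Neither feature can be pushed much further. The cost is always at most linear. Near any full-support environment in which the signal is uninformative and the $K$th memory state has positive value, at most $(K-1)/2$ states react with non-vanishing probability when the signal is made slightly informative.

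**Key words:** Bounded memory, finite automata, small signals, absent-mindedness, value of information.

# 1 Introduction

A leading prediction of models with bounded memory is that weak evidence is discarded. Building on Hellman and Cover (1970), Wilson (2014) studies a decision-maker (DM) who processes signals with a finite automaton and must act in each period with probability $\eta$. For a fixed full-support information structure and small $\eta$, the optimal automaton responds only to the most extreme signals.[1]

Hu (2020) asks how much of this survives for arbitrary $\eta$. His Proposition 4.2 starts from an environment with an uninformative signal. It assumes that, in every optimal automaton, the belief at each memory state lies strictly inside the interval of beliefs for which that state is best. It concludes that the signal is ignored in all nearby environments. He suggests that ignoring small signals is "almost universally true" of constrained optimal rules. Since his assumption only excludes exact indifference, one would expect to be able to drop it for generic parameters.

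I show that this improvement is impossible. For every $\eta\in(0,1)$ and every odd $K\geq7$, Proposition 3.1 gives an open set of full-support, five-signal environments, centred at one in which a signal $t$ is uninformative. Wherever $t$ is bad news in this set, every globally optimal $K$-state automaton reacts to $t$ with probability one in $(K-5)/2$ states. The reaction affects the terminal action, and the cost of suppressing it is of first order in the strength of $t$.

This sensitivity is caused by the memory constraint. For almost every prior, an unconstrained Bayesian who ignores $t$ loses less than any power of the perturbation that makes $t$ informative (Proposition 2.1). That is an instance of the familiar observation that a little information has no marginal value to someone who is not indifferent (Radner and Stiglitz, 1984; Chade and Schlee, 2002). In my example the DM's own randomization keeps her indifferent as the parameters vary.

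I then determine how widespread such reactions can be. Suppose that signals have full support and that $K$ states are strictly better than $K-1$ when $t$ is uninformative. Proposition 4.1 shows that, in the limit as $t$ becomes uninformative, it can only move the DM one step, into a state that ignores it. At most $(K-1)/2$ states react in the limit. The supremum of the share of reacting states is therefore exactly one half.

The proofs draw on several earlier ideas. Randomization is valuable for the same reason as in the absent-minded driver problem of Piccione and Rubinstein (1997). Slight information takes the place of a coin toss, in the spirit of Harsanyi (1973). The exchange argument that shows this is close to the proof of Hu's Proposition 4.3, which concerns two big signals of similar strengths. The main work lies in finding an environment where the globally optimal automaton randomizes in the required way. For this I combine a state-counting argument in the style of Nerode (1958) with a first-order condition that forces unwanted transitions to have probability exactly zero.

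[1] Chatterjee and Hu (2023) obtain a related "information stickiness" in Wald's stopping problem. Berg, Ordentlich and Shayevitz (2023) survey the statistical literature. I know of no earlier robust example in which optimal stochastic automata must react to arbitrarily small signals.

# 2 The Model

The setting is that of Wilson (2014) and Hu (2020). The state of nature is $\theta\in\{H,L\}$, with prior $p_0\in(0,1)$ on $H$. The DM eventually *accepts* or *rejects*. Accepting pays $u^H>0$ in state $H$, rejecting pays $u^L>0$ in state $L$, and a mistake pays zero. In each period she must act with probability $\eta\in(0,1)$. Otherwise she sees a signal $s$ from a finite set $\mathcal S$. Given $\theta$, signals are i.i.d. with probabilities $\mu_s^\theta$. **Full support, $\mu^\theta_s>0$, is assumed throughout.**

Fix $\eta$ and write

$$r=\frac{p_0u^H}{(1-p_0)u^L},\qquad m_s^\theta=(1-\eta)\mu_s^\theta,\qquad \xi(s)=\frac{m_s^H}{m_s^L}.$$

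An *environment* is a vector $e=(r,m^H,m^L)$ of positive numbers with $\sum_s m_s^\theta=1-\eta$ for both $\theta$. Distances between environments are in the maximum norm. A *word* is a finite sequence of signals, possibly the empty word $\varnothing$. For a word $w$, let $m_w^\theta$ be the product of the weights of its letters, and let

$$c_w=rm_w^H-m_w^L.$$

A Bayesian accepts after $w$ if $c_w>0$ and rejects if $c_w<0$.

One signal, $t$, plays the role of the small signal. Its signed strength is

$$\epsilon=m_t^L-m_t^H.$$

It is *bad news* if $\epsilon>0$, *good news* if $\epsilon<0$, and *uninformative* if $\epsilon=0$. The *core* of a word is what remains when every $t$ is deleted.

## Finite automata and the cost of ignoring a signal

A stochastic finite-state automaton (SFSA) $M=\langle Q,\tau,d,\iota\rangle$ has a set $Q$ of $K$ memory states and an initial distribution $\iota$. On signal $s$ it moves from $q$ to $q'$ with probability $\tau(q,s;q')$. If it must act in state $q$, it accepts with probability $d(q)$.

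Let $A_M(w)$ be the probability that $M$ accepts after $w$. Expected utility equals $(1-p_0)u^L[1+\eta W(M)]$, where

$$W(M)=\sum_w c_wA_M(w). \tag{1}$$

An SFSA is *optimal* if it maximizes $W$ among all SFSA with $K$ states. The maximum, $W_K$, exists by compactness.

The automaton *ignores $t$ at $q$* if $\tau(q,t;q)=1$, and *reacts to $t$ at $q$* otherwise. It *ignores $t$* if it does so at every state. The *cost of ignoring $t$*, denoted $\Gamma_K(e)$, is $W_K$ minus the highest value of $W$ among $K$-state SFSA that ignore $t$.

Define $\Gamma_\infty(e)$ in the same way for an unconstrained DM. She may use any function $A$ from words to $[0,1]$ in (1), and she ignores $t$ if $A$ depends only on the core. The following elementary bounds serve as benchmarks.

**Proposition 2.1.**

1. *For every $K$ and every $e$, $\Gamma_K(e)\leq\max\{1,r\}\,|\epsilon|/\eta^2$.*

2. *Fix $(m^H,m^L)$ with $\epsilon=0$. For Lebesgue-almost every $r$, the environment $\bar e=(r,m^H,m^L)$ has the following property: for every $k$, $\Gamma_\infty(e)=O(\|e-\bar e\|^k)$ as $e\to\bar e$.*

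The next section shows that, under bounded memory, the linear order in part 1 is attained robustly.

# 3 A model of near-ties

Fix $\eta\in(0,1)$ and an integer $n\geq2$. Choose $\kappa$ with $2^{n/(n+1)}<\kappa<2$, and put $\beta=1+\kappa$. Besides $t$, there are two moderate high signals $h$ and $h'$, a strong high signal $g$, and a strong low signal $\ell$. For small $\lambda>0$, the environment $e_\lambda$ has

$$r=2^{-n}(1+\lambda^{n+1})$$

and the weights in Table 1, where $\nu=1-\eta-(3+\kappa)\lambda-\lambda^{n+2/3}$.

| $s$ | $h$ | $h'$ | $g$ | $\ell$ | $t$ |
|---|---|---|---|---|---|
| $m^H_s$ | $2\lambda$ | $\kappa\lambda$ | $\lambda$ | $\lambda^{n+2/3}$ | $\nu$ |
| $m^L_s$ | $\lambda$ | $\lambda$ | $\lambda^{n+1/3}$ | $\beta\lambda+\lambda^{n+2/3}-\lambda^{n+1/3}$ | $\nu$ |

Table 1: The environment $e_\lambda$

Let $\mathcal E_\lambda$ be the open set of all environments at distance less than $\lambda^{2n+2}$ from $e_\lambda$. It contains environments with $\epsilon$ of either sign and arbitrarily close to zero.

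**Proposition 3.1.** *Let $\eta\in(0,1)$, $n\geq2$ and $K=2n+3$. There is $\bar\lambda>0$ such that the following hold for all $\lambda<\bar\lambda$ and all $e\in\mathcal E_\lambda$.*

1. *$W_K>W_{K-1}$.*

2. *If $\epsilon>0$, every optimal SFSA has exactly $(K-5)/2$ states that it leaves with probability one on signal $t$. It ignores $t$ at all other states.*

3. *If $\epsilon>0$, then $\Gamma_K(e)\geq\eta^{n+1}\lambda^n\epsilon/24$.*

4. *If $\epsilon<0$, every optimal SFSA ignores $t$.*

Here $\lambda$ stays fixed while $\epsilon$ tends to zero. Thus the conclusion of Hu's Proposition 4.2 fails at *every* environment in $\mathcal E_\lambda$ with $\epsilon=0$, and no genericity assumption can replace its hypothesis. Proposition 2.1(2) applies at almost all of these same environments. There is no conflict with Wilson's theorem, which fixes the signal distributions before taking $\eta$ to zero.

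## How the example works

After a word in $h$ and $h'$, a Bayesian accepts if its length exceeds $n$ and rejects otherwise. The one exception is $h^n$, after which she very slightly prefers to accept.

Consider the automaton $M(x)$ in Table 2, where $x\in[0,1]$. Its states are $q_L,q_H,q_T$ and the *counting states* $y_0,\dots,y_n,z_1,\dots,z_{n-1}$. The subscript of a counting state is its *height*. The automaton starts at $y_0$, accepts only at $q_H$ and $q_T$, and ignores $t$. I use $z_n$ as another name for $q_H$.

| state | $h$ | $h'$ | $g$ | $\ell$ |
|---|---|---|---|---|
| $q_L$ | $q_L$ | $q_L$ | $y_0$ | $q_L$ |
| $y_0$ | $z_1$ with probability $x$, else $y_1$ | $y_1$ | $q_H$ | $q_L$ |
| $y_i$, $0<i<n$ | $y_{i+1}$ | $y_{i+1}$ | $q_H$ | $q_L$ |
| $z_i$, $0<i<n$ | $z_{i+1}$ | $y_{i+1}$ | $q_H$ | $q_L$ |
| $y_n$ | $q_H$ | $q_H$ | $q_H$ | $q_L$ |
| $q_H$ | $q_H$ | $q_H$ | $q_T$ | $y_0$ |
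| $q_T$ | $q_T$ | $q_T$ | $q_T$ | $q_T$ |

Table 2: The automaton $M(x)$

The $z$-track lets the DM accept $h^n$ with probability $x$. But $q_H$ must also record the signal $g$, and for that purpose it must return to a counting state on $\ell$. As a result, the word $h^n\ell h^n$ is wrongly accepted with probability $x^2$. With a linear benefit and a quadratic cost, the best $x$ is interior.

The DM therefore wants to abandon the $z$-track with some probability, and she does not care where along the track she does so. At each $z_i$ she is indifferent between staying and moving to $y_i$. A small change in the parameters changes $x$ and preserves this indifference.

Now make $t$ slightly bad news. Abandoning the track on $t$ is then strictly better than abandoning it on a coin toss, so each $z_i$ with $0<i<n$ moves to $y_i$ on $t$. The proof shows that every optimal SFSA behaves in this way. It accepts $h^n$ with positive probability, and it rejects $h^i\,t\,h^{n-i}$ for sure when $0<i<n$.

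# 4 Robust predictions

I now return to an arbitrary finite signal set. For an SFSA in which every state is reachable, define

$$F_q^\theta=\sum_w m_w^\theta\Pr(\text{the state after }w\text{ is }q),\qquad \rho(q)=\frac{rF_q^H}{F_q^L}.$$

The number $\rho(q)$ is Wilson's belief at $q$, written as a likelihood ratio and scaled so that the action threshold is one.

The *entry beliefs* of $q$ are the numbers $\rho(q')\xi(s)$ with $\tau(q',s;q)>0$, together with $r$ if $\iota(q)>0$. Call $q$ *pooling* if it has at least two distinct entry beliefs.

**Proposition 4.1.** *Let $K\geq 2$, and let $\bar e$ be an environment with $\epsilon=0$ and $W_K>W_{K-1}$. Let $e_j\to\bar e$, with $t$ bad news in each $e_j$. Let $M_j$ be optimal in $e_j$, and suppose that $M_j\to M$. Then all states of $M$ are reachable and their beliefs in $\bar e$ are distinct, say $\rho(q_1)<\dots<\rho(q_K)$. Moreover:*

1. *If $q$ is pooling in $M$, then $M_j$ ignores $t$ at $q$ for all large $j$.*

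2. *If $M$ has $\tau(q_i,t;q_k)>0$ with $k\neq i$, then $k=i-1$ and $q_k$ is pooling.*

3. *$M$ reacts to $t$ at no more than $(K-1)/2$ states.*

*The same holds, with $k=i+1$ in part 2, if $t$ is good news in each $e_j$.*

By compactness, part 3 has the following form. Fix any $\zeta>0$. In all environments with $\epsilon\neq0$ close enough to $\bar e$, an optimal SFSA has at most $(K-1)/2$ states that it leaves on $t$ with probability at least $\zeta$. By Proposition 3.1(1), the examples of Section 3 satisfy the hypothesis, and they come within two states of the bound.

Part 1 also explains why the randomization studied by Hu does not produce such reactions. In his model of breakthroughs the DM randomizes between moving on and staying put. A state that can be re-entered from itself on an informative signal is pooling, so it ignores small signals. In $M(x)$ the DM randomizes between two parallel tracks, and each of $z_1,\dots,z_{n-1}$ has a single entry belief.

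# 5 Conclusion

Ignoring small signals is not a generic property of optimal bounded memory. A weaker prediction does hold, given full support and a strictly valuable last memory state: a vanishingly small signal moves the DM at most one step, and an immediate repetition has no further effect.

The examples establish robustness, not quantitative importance. The sets $\mathcal E_\lambda$ are small, the signals other than $t$ are rare, and the coefficient in the cost of ignoring $t$ is small. I have not determined the smallest memory size that admits a robust counterexample, constructed examples for even $K$, or closed the gap of two states between Propositions 3.1 and 4.1.

# Appendix: Proofs

Write $T_s$ for the matrix with entries $\tau(q,s;q')$. Let $V_q^\theta=\sum_w m_w^\theta A_q(w)$, where $A_q(w)$ is the probability of accepting after $w$ when starting from $q$. The vector $V^\theta$ is the unique solution of

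$$V^\theta=d+\sum_s m_s^\theta T_sV^\theta, \tag{2}$$

and $W=\sum_q\iota(q)(rV_q^H-V_q^L)$.

## Proof of Proposition 2.1

Proof of (1). Suppose first that $m_t^H=m_t^L=\nu$. For this argument, allow the weights to sum to less than $1-\eta$. The matrix $P=(1-\nu)(I-\nu T_t)^{-1}$ is stochastic. For a $t$-free word $v=s_1\cdots s_N$,

$$\sum_{w\text{ with core }v}c_wA_M(w)=\frac{c_v}{(1-\nu)^{N+1}}\;\iota P\,T_{s_1}P\cdots T_{s_N}P\,d. \tag{3}$$

Hence the automaton that starts from $\iota P$, uses $T_sP$ for $s\neq t$, and ignores $t$ has the same value as $M$.

In general, lower the larger of $m_t^H,m_t^L$ to the smaller. This changes $W(M)$ in a direction that does not depend on $M$, and by at most

$$\max\{1,r\}\left(\frac1\eta-\frac1{\eta+|\epsilon|}\right)\leq\max\{1,r\}\frac{|\epsilon|}{\eta^2}.$$

Ignoring $t$ is costless after the change, so the bound follows.

Proof of (2). Let $S=|\mathcal S|$. Words of length $N$ give at most $(N+1)^S$ values of $\ln(m_w^L/m_w^H)$. The set of $\ln r$ within $(N+1)^{-S-2}$ of one of these values has measure at most $2(N+1)^{-2}$. Apply the Borel–Cantelli lemma and discard the countably many $r$ that give an exact tie. For almost every $r$, there is then $c>0$ such that, in $\bar e$,

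$$|\ln(rm_w^H/m_w^L)|\geq c(|w|+1)^{-S-2}\quad\text{for all }w.$$

Moving to $e$ at a small distance $\delta$ changes this logarithm by at most $C\delta(|w|+1)$, for a constant $C$. The Bayesian rule of $\bar e$ ignores $t$, and it remains correct in $e$ on all words with $|w|+1<N_\delta\equiv(c/(C\delta))^{1/(S+3)}$. The sum of $|c_w|$ over the other words is $O((1-\eta)^{N_\delta})$, which is $O(\delta^k)$ for every $k$. ∎

## Proof of Proposition 3.1

Take any sequences $\lambda_j\to0$ and $e_j\in\mathcal E_{\lambda_j}$. Let $M_j$ be $K$-state SFSA of one of two kinds. Either each $M_j$ is optimal in $e_j$, or each is best in $e_j$ among those that ignore $t$. Pass to a subsequence along which $M_j\to M_0$. It suffices to prove the claims for large $j$ along every such subsequence.

I write $\lambda$ for $\lambda_j$. Constants may depend on $\eta,n,\kappa$, and on the word when a fixed word is considered. The notation $a\asymp b$ means that $a/b$ is bounded above and away from zero.

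**Step 1: Regret and test words.** Maximizing $W$ is the same as minimizing the regret

$$R(M)=\sum_w\big[\max\{c_w,0\}-c_wA_M(w)\big]=\sum_w|c_w|\,\mathrm{err}_M(w).$$

Here $\mathrm{err}_M(w)$ is the probability of rejecting if $c_w>0$, and of accepting otherwise. By telescoping products,

$$\sum_{|w|=N}|m_w^\theta(e_j)-m_w^\theta(e_\lambda)|\leq5N(1-\eta)^{N-1}\lambda^{2n+2}.$$

Therefore

$$\sum_w|c_w(e_j)-c_w(e_\lambda)|=O(\lambda^{2n+2}), \tag{4}$$

and the regrets of any SFSA in $e_j$ and in $e_\lambda$ differ by $O(\lambda^{2n+2})$.

For a $t$-free word $w$, let $N_g$ and $N_\ell$ count its letters $g$ and $\ell$. In $e_\lambda$,

$$rm_w^H\asymp\lambda^{|w|+(n-1/3)N_\ell},\qquad m_w^L\asymp\lambda^{|w|+(n-2/3)N_g}, \tag{5}$$

and

$$c_{h^n}=\lambda^{2n+1},\qquad c_{h^n\ell h^n}=-(\beta+o(1))\lambda^{2n+1}. \tag{6}$$

Call a word a *test word* if its core $w$ is of one of the following types. Each type has a prescribed answer.

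- **(a)** $w$ uses only $h$ and $h'$, $w\neq h^n$, and $|w|\leq2n$. Accept if and only if $|w|>n$.
- **(b)** $|w|\leq2n$ and exactly one of $N_g,N_\ell$ is positive. Accept if and only if $N_g>0$.
- **(c)** $|w|\leq n+1$, and either $N_g=1\leq N_\ell$ (reject) or $N_\ell=1<N_g$ (accept).

For each fixed test word $v$ and large $j$, the prescribed answer is the Bayesian action in $e_j$, and

$$|c_v(e_j)|\geq\text{const}\cdot\lambda^{2n+2/3} \tag{7}$$

with a positive constant. For type (a), this follows from (4), $\kappa<2$ and $\kappa^{n+1}>2^n$. For types (b) and (c), it follows from (4) and (5).

**Step 2: The regret of $M(x)$.** Define

$$f(x)=\frac{1-x}{\eta^{n+1}}+\frac{\beta x^2}{\eta^{2n+2}}.$$

I claim that $R(M(x))=(f(x)+o(1))\lambda^{2n+1}$.

By (4) we may work in $e_\lambda$. The words with core $w$ contribute $(1-\nu)^{-|w|-1}|c_w|\,\mathrm{err}(w)$, and $1-\nu\to\eta$. Every signal other than $t$ has weights $O(\lambda)$, so cores of length at least $2n+2$ contribute $O(\lambda^{2n+2})$ in total.

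For shorter cores, assign level 0 to $q_L$, level 1 to the counting states, level 2 to $q_H$ and level 3 to the absorbing state $q_T$. Outside $q_T$, the signal $g$ raises the level by one, and $\ell$ lowers it by one unless it is 0. Moderate signals change the level only from 1 to 2. Since level 1 is always entered at $y_0$, this takes at least $n$ of them, and exactly $n$ only if they form $h^n$. There are five cases with $|w|\leq2n+1$.

- $N_g=N_\ell=0$. The only error is to reject $h^n$, which has probability $1-x$.
- $N_g\geq1$, $N_\ell=0$. The word is correctly accepted.
- $N_g=0$, $N_\ell\geq1$. Rejection is correct. Acceptance requires reaching $q_H$ before the first $\ell$ and again after the last. Hence the only error is to accept $h^n\ell h^n$, which has probability $x^2$.
- $N_g=1\leq N_\ell$. Rejection is correct. With fewer than $n$ moderate signals, the final level is at most 1. So an error requires $|w|\geq n+2$, and it costs $O(m_w^L)=O(\lambda^{2n+4/3})$.
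- $N_g\geq2$, $N_\ell\geq1$. A wrong acceptance costs $O(m_w^L)=O(\lambda^{2n+5/3})$. A rejection requires $N_\ell\geq2$, so a wrong one costs $O(m_w^H)=O(\lambda^{2n+10/3})$.

The claim now follows from (6). The unique minimizer of $f$ is $x^*=\eta^{n+1}/(2\beta)\in(0,1)$. Since $M(x^*)$ has $K$ states and ignores $t$, both kinds of sequence satisfy

$$R(M_j)\leq(f(x^*)+o(1))\lambda^{2n+1}. \tag{8}$$

**Step 3: The states of $M_0$.** By (7) and (8), $M_0$ gives the prescribed answer on every test word with probability one.

To *pad* a $t$-free word, insert a random number of $t$'s in each gap, including both ends. The numbers are independent, and each equals $k$ with probability $\eta(1-\eta)^k$. Let $x$ and $x'$ be the probabilities that $M_0$ accepts the padded $h^n$ and the padded $h^n\ell h^n$. By (3), (4), (6) and (8),

$$\frac{1-x}{\eta^{n+1}}+\frac{\beta x'}{\eta^{2n+2}}\leq f(x^*)<f(0). \tag{9}$$

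In particular $x>0$. Fix an accepting run of $M_0$ that has positive probability, on a word with core $h^n$.

I now name some states of $M_0$. Each comes with an *address*, a word that leads to it with positive probability.

- Choose $q_L,q_H,q_T$ with addresses $\ell$, $g$, $gg$.
- For $0\leq i\leq n$, choose $y_i$ with address $(h')^i$.
- For $0<i<n$, let $z_i$ be the state just after the $i$th $h$ on the fixed run. Its address is the prefix read so far. Let $v_i$ be the remaining suffix, whose core is $h^{n-i}$.

If $u$ is the address of $q$ and $uv$ is a test word, then $M_0$ started at $q$ must give, on $v$, the answer prescribed for $uv$. This yields the following properties.

- $q_L$ rejects $\varnothing$ and rejects $g$.
- A counting state of height $i$, that is, $y_i$ or $z_i$, rejects $\varnothing$ and accepts $g$. It rejects $(h')^k$ for $k\leq n-i$ and accepts $(h')^{n+1-i}$.
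- $z_i$ accepts $v_i$ with positive probability, whereas $y_i$ rejects it for sure.
- $q_H$ accepts $\varnothing$ and rejects $\ell$, whereas $q_T$ accepts both.

These properties distinguish the $2n+3$ named states from one another. Hence they are all the states.

**Step 4: Unwanted transitions have probability exactly zero.** Say that a state $q'$ *fails* a word $u$ if, for some $v$, the word $uv$ is a test word and $M_0$ started at $q'$ gives, on $v$, the wrong answer for $uv$ with positive probability. Otherwise $q'$ *passes* $u$. This depends only on the core of $u$.

I claim that, for large $j$:

- $\tau_j(q,s;q')=0$ whenever $q$ has address $u$ and $q'$ fails $us$;
- $\iota_j(q')=0$ whenever $q'$ fails $\varnothing$;
- $M_j$ has the same deterministic action rule as $M_0$.

An SFSA is a finite collection of lotteries: one for the initial state, one for each pair $(q,s)$, and one for the action at each $q$. A run on $w$ has probability equal to a product of $|w|+2$ entries of these lotteries. So $R$ is a power series in the entries with nonnegative coefficients. Since $\eta>0$, it converges on a neighbourhood of the feasible set.

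At a minimum, all positive entries of a lottery have the same partial derivative. For such an entry $p$, summing over the entries $p'$ of its lottery gives

$$\frac{\partial R}{\partial p}=\sum_{p'}p'\frac{\partial R}{\partial p'}\leq\sum_w(|w|+2)|c_w|\,\mathrm{err}_{M_j}(w)=O(\lambda^{2n+5/6}). \tag{10}$$

For the last estimate, use (8) on words of length at most $\lambda^{-1/6}$. On longer words, use $\sum_{|w|=N}|c_w|\leq(1+r)(1-\eta)^N$.

Now let $p$ be an entry that the claim says is zero. There is a fixed test word $w$ and a wrong run on $w$ that uses $p$, in which all the other factors are positive in $M_0$. For a transition, $w=usv$. For the initial state, $w=v$. For an action, $w$ is the address of the state. By (7), $\partial R/\partial p\geq\text{const}\cdot\lambda^{2n+2/3}$ at $M_j$. If $p>0$, this contradicts (10) for large $j$. There are finitely many entries, so the claim follows.

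For sequences constrained to ignore $t$, the argument applies to all lotteries except those for $t$. For these the claim is immediate, since every state passes its own address.

**Step 5: The form of $M_j$.** Let $u$ be a word in $h,h'$ of length $i\leq n$.

(i) *If $u\neq h^n$, only counting states of height $i$ pass $u$. If $u$ contains $h'$, only $y_i$ does.* The suffixes $\varnothing$ and $g$ exclude $q_L,q_H,q_T$. The suffix $(h')^{n+1-\max\{i,k\}}$ excludes height $k\neq i$. If $u$ contains $h'$, the suffix $v_i$ excludes $z_i$ for $0<i<n$.

(ii) *Only $y_n$ and $q_H$ can pass $h^n$.* The suffixes $\ell$, $g$ and $h'$ exclude, respectively, $q_T$, $q_L$ and heights below $n$.

(iii) *If $i<n$, only $q_L$ can pass $u\ell$ and only $q_H$ can pass $ug$. Only $q_T$ passes $gg$.* Use the suffixes $\varnothing$ and $g$ in the first case, and $\varnothing$ and $\ell$ in the other two.

(iv) *For $0<k<n$, the state $z_k$ fails $ws$ whenever $w\in\{(h')^n,\ell,g,gg\}$ and $s\neq t$.* If $w=\ell$, or if $s=\ell$ and $w\neq gg$, then $wsv_k$ is a test word to be rejected. In the remaining cases, $ws$ is a test word to be accepted.

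Write $z_0=y_0$ and $z_n=q_H$. Step 4 and (i)–(iv) show that, for large $j$, $M_j$ has the following form.

- It starts at $y_0$ and accepts exactly at $q_H$ and $q_T$.
- For $0\leq i<n$, on $h$, the state $z_i$ moves to $z_{i+1}$ with some probability $\chi_i$ and to $y_{i+1}$ otherwise.
- For $0<i<n$, on $t$, the state $z_i$ moves to $y_i$ with some probability $\alpha_i$ and stays put otherwise. All other states ignore $t$.
- All remaining transitions out of counting states of height below $n$ are those of Table 2.
- No transition leads from $y_n,q_L,q_H$ or $q_T$ to any of $z_1,\dots,z_{n-1}$.

The limit $M_0$ has the same form. Put $\chi=\chi_0\cdots\chi_{n-1}$. In $M_0$,

$$x=\chi\prod_{i=1}^{n-1}\frac{\eta}{1-(1-\eta)(1-\alpha_i)}\geq\eta^{n-1}\chi. \tag{11}$$

The padded $h^n$ leads $M_0$ to $q_H$ with probability $x$. Any successor of $q_H$ on $\ell$ rejects $\varnothing$ and accepts $g$, because $g\ell$ and $g\ell g$ are test words. It is therefore a counting state. From $y_0$, the padded $h^n$ is accepted with probability $x$. From a counting state of positive height, it is accepted for sure, by (a). Hence $x'\geq x^2$.

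Now (9) gives $f(x)\leq f(x^*)$, so $x=x^*$. By (11), the limit of $\chi$ is positive and at most $\eta^2/(2\beta)$. Therefore

$$0<\chi<1\quad\text{in }M_j\text{ for large }j. \tag{12}$$

**Step 6: The exact payoff.** Fix a large $j$. Vary the $\chi_i$ and $\alpha_i$, holding the rest of $M_j$ fixed. Suppress $\theta$, and put $\Delta_i=V_{z_i}-V_{y_i}$ for $1\leq i\leq n$. By (2),

$$\Delta_i=m_h\chi_i\Delta_{i+1}+m_t(1-\alpha_i)\Delta_i\qquad(0<i<n).$$

Thus $m_h\chi_0\Delta_1=Y\Delta_n$, where

$$Y^\theta=(m_h^\theta)^n\,\chi\prod_{i=1}^{n-1}\frac{1}{1-m_t^\theta(1-\alpha_i)}=O(\lambda^n). \tag{13}$$

Let $B$ be the matrix $\sum_s m_sT_s$ with $\chi_0$ set to zero, restricted to the states other than $z_1,\dots,z_{n-1}$. Its rows sum to $1-\eta$, and it does not depend on the $\chi_i$ or $\alpha_i$. Let $G=(I-B)^{-1}$. On these states, (2) gives

$$V=Gd+Y\Delta_n\,G(\cdot,y_0).$$

Put $D=(Gd)_{q_H}-(Gd)_{y_n}$ and $\omega=G(q_H,y_0)-G(y_n,y_0)$. Then $\Delta_n=D+\omega Y\Delta_n$, so

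$$V_{y_0}=\Phi(Y)\equiv(Gd)_{y_0}+G(y_0,y_0)\frac{DY}{1-\omega Y}.$$

Here $G(y_0,y_0)\geq1$, $|\omega|\leq1/\eta$ and $(Gd)_{q_H}\geq1$. Also $(Gd)_{y_n}=O(\lambda)$, since $y_n$ rejects and ignores $t$. So, for large $j$, $\Phi'\geq1/2$ over the whole range of $Y$. We have shown that

$$W=r\Phi^H(Y^H)-\Phi^L(Y^L),\qquad(\Phi^L)'\geq\tfrac12. \tag{14}$$

Finally, for $\chi>0$,

$$\frac{Y^L}{Y^H}=\xi(h)^{-n}\prod_{i=1}^{n-1}\frac{1-m_t^H(1-\alpha_i)}{1-m_t^L(1-\alpha_i)}. \tag{15}$$

This ratio is strictly decreasing in each $\alpha_i$ if $\epsilon>0$, and strictly increasing if $\epsilon<0$.

**Step 7: The four claims.**

Proof of (1). If $W_K=W_{K-1}$ along the sequence, we could choose each optimal $M_j$ to have an unreachable state. But all $K$ states are reachable in $M_0$, and hence in $M_j$ for large $j$.

Proof of (2). Let $M_j$ be optimal and $\epsilon>0$, and suppose that some $\alpha_i<1$. By (12), some $\chi_k$ lies in $(0,1)$. Raise $\alpha_i$ slightly, and raise $\chi_k$ so that $Y^H$ is unchanged. Then $Y^L$ falls by (15), and $W$ rises by (14), a contradiction. So all $n-1=(K-5)/2$ of the $\alpha_i$ equal one. The other states ignore $t$ by Step 5.

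Proof of (3). Let $M_j$ be best among the SFSA that ignore $t$, and let $\epsilon>0$. All $\alpha_i$ are zero, so $\chi\to x^*$ by (11). By (13), $Y^L\geq x^*\lambda^n/2$ for large $j$.

Set every $\alpha_i$ to one, and choose new $\chi_i$ with product $\chi/(1-m_t^H)^{n-1}$. This is feasible for large $j$, since that number tends to $\eta^2/(2\beta)<1$. The change preserves $Y^H$ and multiplies $Y^L$ by

$$\left(\frac{1-m_t^L}{1-m_t^H}\right)^{n-1}\leq1-\epsilon.$$

By (14), $W$ rises by at least $x^*\lambda^n\epsilon/4$. Since $\beta<3$, this exceeds $\eta^{n+1}\lambda^n\epsilon/24$.

Proof of (4). Let $M_j$ be optimal and $\epsilon<0$, and suppose that some $\alpha_i>0$. Set it to zero, and lower $\chi_0$ so that $Y^H$ is unchanged. Again $Y^L$ falls and $W$ rises, a contradiction. ∎

## Proof of Proposition 4.1

By continuity, $M$ is optimal in $\bar e$. Since $W_K>W_{K-1}$, all its states are reachable. The same is then true of $M_j$ for large $j$.

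**First-order conditions.** This part is the multi-self consistency argument of Piccione and Rubinstein (1997) and Wilson (2014); see also Hu (2020, Proposition 4.1). It applies to any optimal SFSA whose states are all reachable. Define the affine functions and intervals

$$\phi_q(\rho)=\rho V_q^H-V_q^L,\qquad I_q=\{\rho>0:\phi_q(\rho)\geq\phi_{q'}(\rho)\text{ for all }q'\}.$$

Differentiating (1) gives

$$\frac{\partial W}{\partial\tau(q',s;q)}=F_{q'}^Lm_s^L\,\phi_q\big(\rho(q')\xi(s)\big),\qquad\frac{\partial W}{\partial\iota(q)}=\phi_q(r).$$

Hence every entry belief of $q$ lies in $I_q$. The balance equations

$$F_q^\theta=\iota(q)+\sum_{q',s}F_{q'}^\theta m_s^\theta\tau(q',s;q) \tag{16}$$

express $\rho(q)$ as an average of the entry beliefs of $q$, with strictly positive weights. So $\rho(q)\in I_q$, and $\rho(q)$ is interior to $I_q$ if $q$ is pooling. Also, $q$ is pooling as soon as one of its entry beliefs differs from $\rho(q)$.

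**No state of $M$ is redundant.** Suppose that $\phi_q=\phi_{q'}$ for distinct states. Redirect to $q$ all transitions into $q'$, and its initial probability. The old values still solve (2), so $W$ is unchanged while $q'$ becomes unreachable. This contradicts $W_K>W_{K-1}$. The affine functions $\phi_q$ are therefore distinct, and so

$$\text{an interior point of }I_q\text{ belongs to no other }I_{q'}. \tag{17}$$

Suppose next that $\rho(q)=\rho(q')$ for distinct states. Then $\pi=F_q^\theta/(F_q^\theta+F_{q'}^\theta)$ does not depend on $\theta$. Merge the two states, and let the merged state use the transition and action rules of $q$ and $q'$ with probabilities $\pi$ and $1-\pi$. The new equations (16) are solved by giving the merged state the weight $F_q^\theta+F_{q'}^\theta$ and leaving the other weights unchanged. Their solution is unique, so $W=\sum_q(rF_q^H-F_q^L)d(q)$ is unchanged. This again contradicts $W_K>W_{K-1}$. Hence the beliefs are distinct.

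Proof of (1). If $q$ is pooling, (17) gives $\phi_q(\rho(q))>\phi_{q'}(\rho(q))$ for all $q'\neq q$. Beliefs and values are continuous in the automaton and the environment, and $\xi_j(t)\to1$. So, for large $j$, $q$ is the unique best state of $M_j$ at the belief $\rho_j(q)\xi_j(t)$. The first-order conditions give $\tau_j(q,t;q)=1$.

Proof of (2). Suppose that $\tau(q,t;q')>0$ in $M$, with $q'\neq q$. Since $\xi(t)=1$ in $\bar e$, $\rho(q)$ is an entry belief of $q'$. It differs from $\rho(q')$, so $q'$ is pooling.

The same transition has positive probability in $M_j$ for large $j$. In $M_j$, the function $\phi_{q'}-\phi_q$ is nonpositive at $\rho_j(q)$ and nonnegative at the smaller belief $\rho_j(q)\xi_j(t)$. Its slope is therefore nonpositive, and it remains so in the limit. In $M$, this function is zero at $\rho(q)$ and positive at $\rho(q')$. Hence $\rho(q')<\rho(q)$.

The interval $I_{q'}$ contains both of these beliefs. By (17), no other state has its belief strictly between them. So $q'$ is the state immediately below $q$.

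Proof of (3). Some signal $s$ has $\xi(s)>1$ in $\bar e$, since otherwise no signal is informative and $W_K=W_1$. Let $q$ be a successor of $q_K$ on $s$. If $q\neq q_K$, then $I_q$ contains both $\rho(q)$ and $\rho(q_K)\xi(s)$. It then has $\rho(q_K)$ in its interior, contrary to (17). So $q=q_K$, and $q_K$ is pooling.

By parts (1) and (2), the indices of the reacting states lie in $\{2,\dots,K-1\}$, and no two of them are consecutive. There are thus at most $(K-1)/2$ of them.

The case of good news follows by exchanging $H$ with $L$, and acceptance with rejection. ∎
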